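\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbf}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax Whitening and Model Order Selection with Arbitrary Sources in Large Dimensional Elliptical Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers sources observed on $m$ sensors in Complex Elliptically Symmetric (CES) noise with an unknown Toeplitz scatter matrix, the number of snapshots being proportional to $m$. Toeplitz-rectified robust estimators are known to whiten such a noise when the sources are fixed in number, bounded in power, and have absolutely summable signatures. These three restrictions are removed here. The proposed estimator rescales the snapshots with regularized Tyler weights and takes trimmed means of eigenvalues at each frequency. It is consistent in spectral norm for arbitrary textures and for every signal of rank at most $q=o(m)$, even one chosen after seeing the noise. The condition $q=o(m)$ is necessary. For spectra of smoothness $\beta$ and $q\ge\log^2m$, the estimator attains the minimax rate, which is shown to be $(q/m)^{\min\{\beta,\,2\beta/(2\beta+1)\}}$. Independent Gaussian sources give the same rate, up to a logarithmic factor when $\beta>1/2$. As an application, a growing number of Gaussian sources is recovered exactly, for any texture law, down to the power threshold that applies when the scatter matrix and the textures are known.
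\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ounting} the sources present in noisy data is the first step of many methods in array processing and hyperspectral imaging. In white noise, one counts the eigenvalues of the Sample Covariance Matrix (SCM) above a threshold given by Random Matrix Theory \cite{KN}. In white Complex Elliptically Symmetric (CES) noise, the SCM can be replaced by a Maronna $M$-estimator \cite{Couillet}. A correlated noise has to be whitened first, and its scatter matrix must then be learned from data that contain the sources.

For a Toeplitz scatter matrix, the usual tool is rectification, that is, averaging along the diagonals. Its consistency was proved in \cite{VCH} for Gaussian noise, possibly with a rank-one signal, and its behavior under long range dependence is studied in \cite{TY}. Minimax rates without sources are given in \cite{CRZ}. Terreaux, Ovarlez and Pascal \cite{TOP} treat CES noise with sources. Their main results state that the rectified SCM and the rectified Maronna estimator are consistent in spectral norm, and can therefore be used for whitening. The recent sequel \cite{TJPO} covers Tyler's estimator and sub-Gaussian speckle. In both papers the number of sources is fixed, their powers are bounded, and their signatures are absolutely summable. The last condition excludes even one steering vector of a uniform linear array, for which the rectified SCM is in fact inconsistent (Section~\ref{sec:comp}).

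This article shows that the only property of the signal that matters is its rank. Given a bound $q$ on the rank, Theorem~\ref{th:up} provides a finite-sample error bound which holds simultaneously for all signals and all textures, and which vanishes when $q=o(m)$. Theorem~\ref{th:low} shows that the resulting rate is optimal. These are the main contributions. Theorems~\ref{th:eq} and~\ref{th:order} draw the consequences for model order selection.

Several ingredients come from earlier work. The weights are those of the regularized Tyler estimator \cite{PCQ}. Reading noise levels from the diagonal of a resolvent, which low-rank signals barely affect, is the idea of the Dyson equalizer \cite{LK}, designed for noise with independent entries. Central eigenvalues are used to estimate a white noise level in \cite{GD}, and regression residuals to estimate noise in \cite{BN}. One of the lower bounds uses moment matching as in \cite{LNS,CL}. The weights of Section~\ref{sec:order} are a regularized form of those of Hong et al.\ \cite{Hong}, whose formulas already give the threshold \eqref{eq:lstar} for weighted principal components, in spatially white noise with finitely many known variances and fixed rank.

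Section~\ref{sec:model} gives the model. Section~\ref{sec:white} presents the estimator and its optimality, Section~\ref{sec:order} the order selection, and Section~\ref{sec:comp} comparisons. Proofs are in the appendices.

\textit{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. For a function $g$ on $[0,2\pi]$, $\mathcal L(g)$ is the $m\times m$ Toeplitz matrix with entries $\frac1{2\pi}\int g(\omega)e^{\ii(j-l)\omega}d\omega$, so that $\|\mathcal L(g)\|\le\|g\|_\infty$. The letter $K$ denotes large constants which may change from line to line. In Section~\ref{sec:white} and its proofs they depend only on the constant $K_0$ below, and on $\beta$ where it appears.

\section{Model and Assumptions}\label{sec:model}

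As in \cite{TOP}, the observations are the columns $\mb y_1,\dots,\mb y_N\in\mathbb C^m$ of
\begin{equation}
\mb Y=\mb M\mb S+\mb C^{1/2}\mb X\mb T^{1/2}.
\end{equation}
Here $\mb M$ is the $m\times p$ mixing matrix, $\mb S$ contains the source amplitudes, $\mb T=\diag(\tau_1,\dots,\tau_N)$ the textures, and $\mb C=(c_{j-l})_{j,l}$ is the scatter matrix. Set $c_j=0$ for $|j|\ge m$. A scalar can be moved between $\mb C$ and $\mb T$, so the scale is fixed by $c_0=1$. Let $K_0\ge2$ be a constant.

\noindent{\bf Assumption 1}: $c_N=m/N\to c$, with $1/K_0\le c_N\le K_0$.

\noindent{\bf Assumption 2}:
\begin{itemize}
\item $\mb C$ is Hermitian nonnegative definite and $\sum_j|c_j|\le K_0$;
\item the entries of $\mb X$ are i.i.d., centered, of unit variance, and $\E\exp(|X_{11}|^2/K_0^2)\le2$;
\item $\tau_i>0$ for all $i$.
\end{itemize}

\noindent{\bf Assumption 3}: $p\le q$, where the integer $q\ge1$ is known and may grow with $m$.

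No other condition is put on $\mb M$, $\mb S$ and $\mb T$, which may be random and depend on $\mb X$ in any way. In particular CES noise is covered: a uniform vector on the sphere is a Gaussian vector divided by its norm, and that norm can be absorbed in $\tau_i$.

The regularity of $\mb C$ is measured, for integers $b\ge1$, by
\[
r_b=\sum_{|j|>b}|c_j|,\qquad \eta_b=\sum_j\min\Big(1,\frac{|j|}b\Big)|c_j|=\frac1b\sum_{l=0}^{b-1}r_l ,
\]
where $r_0$ is defined by the same formula as $r_b$.

\section{Scatter Estimation: a Trimmed Eigenvalue Approach}\label{sec:white}

\subsection{Estimation of the textures}

The norm of $\mb y_i$ says nothing about $\tau_i$ when the sources are strong, so the textures are estimated jointly. Choose a block size $n$ and split the snapshots into $J=\lfloor N/n\rfloor$ blocks. The remaining snapshots are not used in this section, where $N$ stands for $Jn$. For $\bth\in(0,\infty)^n$ and an $n\times n$ matrix $\mb G\succeq0$, put
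\[
\Phi_i(\bth;\mb G)=\theta_i\big[(\diag\bth+\mb G)^{-1}\big]_{ii}.
\]
In each block $\mathcal B$, take any positive vector $\hat{\boldsymbol\tau}=(\hat\tau_i)_{i\in\mathcal B}$ such that
\begin{equation}\label{eq:tau}
\sum_{i\in\mathcal B}\Big|\Phi_i\Big(\hat{\boldsymbol\tau};\frac1m\mb Y_{\mathcal B}^H\mb Y_{\mathcal B}\Big)-\frac12\Big|\le3q .
\end{equation}
By the Schur complement and Woodbury formulas,
\begin{equation}\label{eq:psi}
\Phi_i\Big(\bth;\frac1m\mb Y_{\mathcal B}^H\mb Y_{\mathcal B}\Big)=\frac{\theta_i}{\theta_i+\psi_i(\bth)},\qquad
\psi_i(\bth)=\frac1m\mb y_i^H\Big(\mb I+\sum_{j\in\mathcal B\setminus\{i\}}\frac{\mb y_j\mb y_j^H}{m\theta_j}\Big)^{-1}\mb y_i .
\end{equation}
Thus \eqref{eq:tau} relaxes the equation $\bth=\psi(\bth)$, which defines the weights of a regularized Tyler estimator. The relaxation is needed because an arbitrary signal can destroy the exact solution. If no snapshot is zero, the iteration $\bth\leftarrow\psi(\bth)$ started at $\theta_i=\|\mb y_i\|^2/m$ reaches \eqref{eq:tau} on the event of Theorem~\ref{th:up} (Appendix~\ref{app:up}). Define
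\[
\hat{\mb R}=\frac1N\sum_{i=1}^N\frac{\mb y_i\mb y_i^H}{\hat\tau_i},\qquad \bar q=18Jq .
\]

\subsection{Whitening step}

Cut the array into $k=\lfloor m/b\rfloor$ consecutive subarrays of length $b$. Let $\mb F_b(\omega)$ be the $m\times k$ matrix whose $j$-th column equals
\[
\mb d_b(\omega)=b^{-1/2}(1,e^{\ii\omega},\dots,e^{\ii(b-1)\omega})^T
\]
on the $j$-th subarray and zero elsewhere. The mean of all the eigenvalues of $\mb F_b^H\hat{\mb R}\mb F_b$ is Bartlett's spectral estimate, which the sources can corrupt. It is replaced by the trimmed mean
\[
g_b(\omega)=\frac1{k-2\bar q}\sum_{j=\bar q+1}^{k-\bar q}\lambda_j\big(\mb F_b(\omega)^H\hat{\mb R}\,\mb F_b(\omega)\big).
\]
The estimator of $\mb C$ uses the de la Vall\'ee Poussin combination of two lengths:
\begin{equation}
\tilde f=2g_{2b}-g_b,\qquad \check{\mb C}=\frac{\mathcal L(\tilde f)}{\frac1{2\pi}\int_0^{2\pi}\tilde f(\omega)d\omega}.
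\end{equation}
If one of these steps is undefined, set $\check{\mb C}=\mb I$.

\begin{theorem}[Error of $\check{\mb C}$]\label{th:up}
Under Assumptions 1--3, let $1\le b\le m/(8(\bar q+\log m))$ and
\[
\mathcal E=r_b+\frac{\bar q\,b}{m}\,\eta_b+\frac{\sqrt b\,(\bar q+\sqrt{\log m})}{m}.
\]
There is a constant $K$ such that, if $m\ge K$, $n\le m/K$ and $\mathcal E\le1/K$, then with probability at least $1-m^{-2}$,
\[
\|\check{\mb C}-\mb C\|\le K\mathcal E
\]
simultaneously for all $\mb M$, $\mb S$, $\mb T$ and all solutions of \eqref{eq:tau}. On the same event, such solutions exist.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

\begin{corollary}[Consistency of $\check{\mb C}$]\label{cor}
Under Assumptions 1--3, let $(c_j)_{|j|<m}$ be taken from a fixed summable sequence, and let $\log m\le q=o(m)$. With $n=\lceil\sqrt{qm}\rceil$ and $b=\lceil(m/q)^{1/4}\rceil$,
\[
\|\check{\mb C}-\mb C\|\overset{a.s.}{\longrightarrow}0 .
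\]
\end{corollary}
\begin{proof}
One has $n/m\to0$, $b\to\infty$ and $\bar qb/m\le K(q/m)^{1/4}\to0$. Hence $\mathcal E\to0$, and the Borel--Cantelli lemma applies.
\end{proof}

The condition $q\ge\log m$ is no restriction, since $q$ is only an upper bound on $p$.

\subsection{Optimal rate}

Fix $\beta>0$. Let $\mathcal R$ be the infimum of the $\rho$ for which some estimator $\hat{\mb C}$ satisfies $\mathbb P(\|\hat{\mb C}-\mb C\|>\rho)\le1/3$ in every model obeying Assumptions 2--3 and
\begin{equation}\label{eq:class}
r_b\le K_0b^{-\beta}\quad\text{for all }b\ge1 .
\end{equation}
Let $\mathcal R_G\le\mathcal R$ be the same quantity for the submodel in which $\mb M$ is deterministic, $\mb T$ is an unknown multiple of the identity, and $\mb S$, $\mb X$ are independent standard Gaussian matrices.

\begin{theorem}[Minimax rate]\label{th:low}
Under Assumption 1, for $m\ge K$ and $\log^2m\le q\le m/2$,
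\begin{equation}\label{eq:rate}
\frac1K\Big(\frac qm\Big)^{\alpha}\le\mathcal R\le K\Big(\frac qm\Big)^{\alpha},\qquad \alpha=\min\Big\{\beta,\frac{2\beta}{2\beta+1}\Big\}.
\end{equation}
For $q\le m/K$, the upper bound is attained by $\check{\mb C}$ with suitable $n$ and $b$. Moreover,
\begin{equation}\label{eq:rateG}
\mathcal R_G\ge\frac1K\max\Big\{\Big(\frac qm\Big)^{\beta},\Big(\frac q{m\log^2q}\Big)^{2\beta/(2\beta+1)}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

By \eqref{eq:rateG}, no estimator is uniformly consistent unless $q=o(m)$, even with Gaussian sources and Gaussian noise. The two exponents have different causes. For $\beta\le1/2$, $q$ sources reproduce exactly a spectral bump of width $q/m$. For $\beta>1/2$, they imitate a wider bump, whose rank exceeds $q$, well enough that $N$ snapshots cannot reveal the difference.

\section{Model Order Selection: a Weighted Approach}\label{sec:order}

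Counting the sources requires a statistical model for them.

\noindent{\bf Assumption 4}:
\begin{itemize}
\item the hypotheses and parameters are those of Corollary~\ref{cor}, and $\mb C\succeq K_0^{-1}\mb I$;
\item $\mb M$ is deterministic of rank $p$, and $\mb S=\mb S_0\mb\Gamma^{1/2}$, where $\mb\Gamma$ is a deterministic $N\times N$ correlation matrix with $\|\mb\Gamma\|\le K_0$;
\item $\mb S_0$ and $\mb X$ are standard Gaussian, $(\tau_i)_{i\ge1}$ are i.i.d.\ copies of a positive variable $\tau$, and these three are independent.
\end{itemize}
The law of $\tau$ is arbitrary and unknown. The source powers $\ell_j=\lambda_j(\mb M^H\mb C^{-1}\mb M)$ may grow at any speed.

\subsection{Estimation of the covariance matrix}

Condition \eqref{eq:tau} tolerates a few wrong textures, which could cause false alarms. The textures are therefore estimated again, with indices modulo $N$, by
\[
\check\tau_i=\frac1m\dist^2\big(\mb y_i,\operatorname{span}(\mb y_{i+1},\dots,\mb y_{i+n})\big).
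\]
For a weight function $v:[0,\infty)\to(0,\infty)$, let
\[
\check{\mb\Sigma}=\frac1N\sum_{i=1}^Nv(\check\tau_i)\,\check{\mb C}^{-1/2}\mb y_i\mb y_i^H\check{\mb C}^{-1/2},\qquad
\hat{\mb S}=\frac1N\sum_{i=1}^Nv(\tau_i)\,\mb C^{-1/2}\mb y_i\mb y_i^H\mb C^{-1/2}.
\]
The unobservable matrix $\hat{\mb S}$ has the form of the limit in Theorems 2 and 4 of \cite{TOP}. Its norm may now diverge, so the convergence is stated in relative terms.

\begin{theorem}[Convergence of $\check{\mb\Sigma}$]\label{th:eq}
Under Assumption 4, almost surely, $\max_i|\check\tau_i-\tau_i|/(1+\tau_i)\to0$. If $\log v(x)$ is a uniformly continuous function of $\log(1+x)$, then almost surely
\[
\|\check{\mb\Sigma}-\hat{\mb S}\|=o(\|\hat{\mb S}\|),\qquad \lambda_j(\check{\mb\Sigma})=(1+o(1))\,\lambda_j(\hat{\mb S})\quad\text{uniformly in }j .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Model order selection}

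\begin{lemma}\label{lem:count}
Under Assumption 4, let $v(x)$ and $xv(x)$ be bounded, and put $a=\tau v(\tau)$. Let $s>\operatorname{ess\,sup}a$ satisfy $\E[a^2/(s-a)^2]<c$, and set
\[
t=s\Big(c+\E\frac a{s-a}\Big),\qquad \ell_v=\frac c{\E[v(\tau)/(s-a)]}.
\]
Let $\xi>0$ and $t_N\to t$ almost surely. Then, almost surely for large $m$,
\[
\#\{j\le p:\ell_j\ge\ell_v+\xi\}\le\#\{j:\lambda_j(\hat{\mb S})>t_N\}\le\#\{j\le p:\ell_j>\ell_v-\xi\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

The following rule makes $\ell_v$ nearly minimal. Fix $\varepsilon>0$, put $s=1+\varepsilon^2$ and $h(x)=x/(x+\varepsilon)^2$, and compute
\[
\hat\ell=\Big(\frac{m}{\sum_ih(\check\tau_i)^2}\Big)^{1/2},\qquad
\hat v(x)=\frac{\hat\ell}{(x+\varepsilon)^2+\hat\ell x},\qquad
\hat t=s\Big(c_N+\frac1N\sum_i\frac{\check\tau_i\hat v(\check\tau_i)}{s-\check\tau_i\hat v(\check\tau_i)}\Big).
\]
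Let $\hat p$ be the number of eigenvalues above $\hat t$ of the matrix $\check{\mb\Sigma}$ built with $\hat v$. Define
\begin{equation}\label{eq:lstar}
\ell_*=\sqrt{c/\E[\tau^{-2}]},
\end{equation}
with $\ell_*=0$ if the expectation is infinite.

\begin{theorem}[Consistency of $\hat p$]\label{th:order}
Let Assumption 4 hold.
\begin{itemize}
\item[(i)] There are numbers $\bar\ell_\varepsilon$, depending only on $\varepsilon$, $c$ and the law of $\tau$, with $\bar\ell_\varepsilon\to\ell_*$ as $\varepsilon\to0$, such that almost surely for large $m$,
\[
\#\{j:\ell_j\ge\bar\ell_\varepsilon\}\le\hat p\le p .
\]
Hence, if $\liminf\ell_p>\ell_*$, then for every small enough $\varepsilon$, $\hat p=p$ almost surely for large $m$.
\item[(ii)] Let $\mb\Gamma=\mb I$ and $0<\ell<\ell_*$. Form $\mb M'$ by appending to $\mb M$ the column $\sqrt\ell\,\mb C^{1/2}\mb u$, where $\mb u$ is an independent uniform unit vector orthogonal to the range of $\mb C^{-1/2}\mb M$. Any rule that returns $p$ with probability tending to one under $\mb M$ also does so under $\mb M'$, even if it knows $\mb C$ and $\mb T$.
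\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\section{Results and Comparisons}\label{sec:comp}

The comparisons below are analytical; no numerical experiment is reported.

\subsection{Whitening}

The summability condition of \cite{TOP,TJPO} cannot simply be dropped. Take $\mb C=\mb I$, $\mb T=\mb I$ and one standard Gaussian source with $\mb M=\sqrt\ell\,\mb d_m(\omega)$. Let $\widetilde{\mb C}_{SCM}$ be the rectified SCM, whose entries are the sums along the diagonals of $\mb Y\mb Y^H/N$ divided by $m$. Then
\[
\E\big[\mb d_m^H(\widetilde{\mb C}_{SCM}-\mb I)\mb d_m\big]=\frac\ell m\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)^2\longrightarrow\frac{2\ell}3,
\]
and the variance is $O(1/N)$. So $\widetilde{\mb C}_{SCM}$ is inconsistent. Corollary~\ref{cor} allows $o(m)$ such sources, with any powers and any angular separations. It also needs neither a moment of $\tau$ nor $m<N$.

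\subsection{Estimation of the model order}

For the Maronna weights of \cite{TOP,TJPO}, $a$ is a nondecreasing function of $\tau$. For any $s$ allowed in Lemma~\ref{lem:count}, Chebyshev's association inequality and the Cauchy--Schwarz inequality give
\[
\E\frac{v(\tau)}{s-a}=\E\Big[\frac1\tau\,\frac a{s-a}\Big]\le\sqrt c\;\E[\tau^{-1}],\qquad\text{so that}\qquad \ell_v\ge\frac{\sqrt c}{\E[\tau^{-1}]}.
\]
This exceeds $\ell_*$ whenever $\tau$ is not constant and $\E[\tau^{-1}]<\infty$. For K-distributed noise, where $\tau$ is gamma with mean one and shape $\nu$, the bound equals $\sqrt c\,(\nu-1)/\nu$ when $\nu>1$, whereas $\ell_*=0$ for $\nu\le2$.

\section{Conclusion}

A summable Toeplitz scatter matrix can be estimated under arbitrary textures and arbitrary signals of rank at most $q$ exactly when $q=o(m)$. The minimax rate has been determined for $q\ge\log^2m$, and the resulting whitening loses nothing in the detection threshold. The method needs the bound $q$ as an input. For independent Gaussian sources and $\beta>1/2$, a factor of at most $\log^2q$ remains between the upper and lower bounds.

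\appendices

\section{Proof of Theorem~\ref{th:up}}\label{app:up}

Call an event \emph{likely} if it has probability at least $1-m^{-10}$ for $m\ge K$. The proof intersects at most $Km^3$ likely events, all determined by $\mb Z=\mb C^{1/2}\mb X=[\mb z_1,\dots,\mb z_N]$. Note that $\|\mb C\|\le K_0$ and $\Tr\mb C=m$.

The Hanson--Wright inequality \cite{RV} states that, for a vector $\mb x$ with entries as in Assumption 2 and a fixed matrix $\mb A$, one has $|\mb x^H\mb A\mb x-\Tr\mb A|\le K(\|\mb A\|_F\sqrt u+\|\mb A\|u)$ with probability at least $1-2e^{-u}$. Apply it on a $1/4$-net of the unit sphere of $\mathbb C^k$. For a fixed $\mb F$ with $k$ columns and a fixed Hermitian $\mb A$, this gives, with the same probability,
\begin{equation}\label{eq:HW}
\big\|\mb F^H\big(\mb X\mb A\mb X^H-(\Tr\mb A)\mb I\big)\mb F\big\|\le K\|\mb F\|^2\big(\|\mb A\|_F\sqrt{k+u}+\|\mb A\|(k+u)\big).
\end{equation}
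This holds for any dimensions of $\mb X$. In particular $\|\mb Z\|^2\le Km$ is likely. Finally, $\bar q/m\le\mathcal E$ can be assumed as small as needed.

\subsection{Analysis of the textures}

\begin{lemma}\label{lem:stab}
If $\mb G$ is Hermitian and $\|\mb G-\mb I\|\le0.1$, then for all positive $\bth,\bth^*$,
\[
\|\Phi(\bth;\mb G)-\Phi(\bth^*;\mb G)\|_1\ge0.9\sum_j\Big|\frac1{\theta_j+1.1}-\frac1{\theta^*_j+1.1}\Big| .
\]
\end{lemma}
\begin{proof}
Let $\mb\Theta=\diag\bth$, $\mb R=(\mb\Theta+\mb G)^{-1}$ and $\mb H=\mb\Theta^{1/2}\mb R\mb\Theta^{1/2}$. Then
\[
\frac{\partial\Phi_i}{\partial\log\theta_j}=H_{ii}1_{i=j}-|H_{ij}|^2 .
\]
In column $j$ of this Jacobian, the diagonal entry exceeds the sum of the moduli of the other entries by
\[
(\mb H-\mb H^2)_{jj}=\theta_j(\mb R\mb G\mb R)_{jj}\ge0.9\,\theta_jR_{jj}^2\ge\frac{0.9\,\theta_j}{(\theta_j+1.1)^2}.
\]
Put $x_j=\log(\theta_j/\theta_j^*)$ and $\theta_j(u)=\theta_j^*e^{ux_j}$. It follows that
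\[
\frac d{du}\sum_i\operatorname{sgn}(x_i)\Phi_i(\bth(u);\mb G)\ge0.9\sum_j\frac{\theta_j(u)|x_j|}{(\theta_j(u)+1.1)^2}.
\]
Integration over $u\in[0,1]$ gives the result.
\end{proof}

\begin{lemma}\label{lem:w}
There is a deterministic $\kappa\in[1,2]$ such that the following holds on an intersection of at most $Km$ likely events. For all $\mb M,\mb S,\mb T$, condition \eqref{eq:tau} has solutions, and every choice of them satisfies
\[
\mb Y\diag(\hat\tau_i)^{-1/2}=\mb Z\diag(w_i)^{1/2}+\mb L,\qquad\rank\mb L\le\bar q,
\]
where $0<w_i\le10$ and
\[
w_i=\kappa+e_i'+e_i,\qquad |e_i'|\le K\sqrt{\log m/m},\qquad |e_i|\le10,\qquad\sum_i|e_i|\le K\bar q .
\]
\end{lemma}
\begin{proof}
Fix a block and let $\mb G=\mb Z_{\mathcal B}^H\mb Z_{\mathcal B}/m$. By \eqref{eq:HW} applied to $\mb X_{\mathcal B}^H$, it is likely that $\|\mb G-\mb I\|\le K\sqrt{(n+\log m)/m}\le0.1$.

\emph{Step 1: a solution for the noise alone.} Let $\psi^0$ be the map in \eqref{eq:psi} with $\mb z_j$ in place of $\mb y_j$. It is continuous and nondecreasing in each coordinate. For a scalar $\theta\in[1/2,2]$, put
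\[
\mb Q_\theta=\Big(\mb I+\sum_{j\in\mathcal B\setminus\{i\}}\frac{\mb z_j\mb z_j^H}{m\theta}\Big)^{-1},\qquad\bar\psi(\theta)=\frac1m\E\Tr\mb C\mb Q_\theta .
\]
The function $\bar\psi$ depends neither on $i$ nor on the block. One has $0\preceq\mb Q_\theta\preceq\mb I$, $\rank(\mb I-\mb Q_\theta)<n$ and $\partial_\theta\mb Q_\theta=\mb Q_\theta(\mb I-\mb Q_\theta)/\theta$. Hence $1-\bar\psi$ and $\bar\psi'$ both lie in $[0,K_0n/m]\subset[0,0.05]$, and $\bar\psi$ has a fixed point $\theta_0\in[0.95,1]$.

Replacing one $\mb z_j$ changes $\Tr\mb C\mb Q_\theta$ by at most $2K_0$. By McDiarmid's inequality and the Hanson--Wright inequality, for each fixed $\theta$ it is likely that
\[
|\psi_i^0(\theta,\dots,\theta)-\bar\psi(\theta)|\le\epsilon_0:=K\sqrt{\log m/m}.
\]
Use this at $\theta=\theta_0\pm2\epsilon_0$. By monotonicity, $\psi^0$ maps the cube $[\theta_0-2\epsilon_0,\theta_0+2\epsilon_0]^n$ into itself. Brouwer's theorem gives a point $\bth^*$ of the cube with $\Phi_i(\bth^*;\mb G)=1/2$ for all $i$. Its coordinates lie in $[0.9,1.1]$.

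\emph{Step 2: effect of the signal.} Let $\tilde{\mb G}=\mb T_{\mathcal B}^{-1/2}\mb Y_{\mathcal B}^H\mb Y_{\mathcal B}\mb T_{\mathcal B}^{-1/2}/m$ and $\theta_i=\hat\tau_i/\tau_i$. The quantities $\Phi_i$ in \eqref{eq:tau} equal $\Phi_i(\bth;\tilde{\mb G})$, and $\rank(\tilde{\mb G}-\mb G)\le2q$. The matrices $\mb H$ of Lemma~\ref{lem:stab} built from $\mb G$ and $\tilde{\mb G}$ both lie between $0$ and $\mb I$, and their difference has rank at most $2q$. Its trace norm is thus at most $2q$, whence
\begin{equation}\label{eq:2q}
\|\Phi(\bth;\tilde{\mb G})-\Phi(\bth;\mb G)\|_1\le2q\qquad\text{for every positive }\bth .
\end{equation}
So $\hat\tau_i=\tau_i\theta_i^*$ solves \eqref{eq:tau}. By \eqref{eq:2q} and Lemma~\ref{lem:stab}, every solution satisfies
\begin{equation}\label{eq:l1}
\sum_{i\in\mathcal B}\Big|\frac1{\theta_i+1.1}-\frac1{\theta_i^*+1.1}\Big|\le\frac{5q}{0.9}.
\end{equation}

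\emph{Step 3: definition of the weights.} An index with $\theta_i<0.1$ contributes at least $1/3$ to \eqref{eq:l1}, so there are at most $17q$ such indices per block. Set $w_i=1/\theta_i^*$ for them and $w_i=1/\theta_i$ for the others. Then $\rank\mb L\le q+17Jq\le\bar q$. Put $\kappa=1/\theta_0$, $e_i'=1/\theta_i^*-\kappa$ and $e_i=w_i-1/\theta_i^*$. Since $(\theta+1.1)/\theta\le12$ for $\theta\ge0.1$, $|e_i|$ is at most $144$ times the $i$-th term of \eqref{eq:l1}. Summing over the blocks ends the proof.
\end{proof}

This also justifies the iteration given after \eqref{eq:psi}. It is nonincreasing, so $\Phi_i\ge1/2$ along it, and $\Phi_i\to1/2$ on the coordinates with a positive limit. On the other coordinates $\Phi_i(\bth;\mb G)\le\theta_i/0.9\to0$, in the notation of Step 2. By \eqref{eq:2q}, the left side of \eqref{eq:tau} has upper limit at most $2q$.

\subsection{Analysis of the trimmed mean}

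Let $f_b(\omega)=\sum_{|j|<b}(1-|j|/b)c_je^{-\ii j\omega}$ and $\bar w=\frac1N\sum_iw_i$. By Lemma~\ref{lem:w}, $1/2\le\bar w\le10$.

\begin{lemma}\label{lem:band}
Let $k=\lfloor m/b\rfloor>2\bar q+\log m$. On an intersection of at most $Km^3$ likely events,
\[
\|g_b-\bar wf_b\|_\infty\le K\Big(\frac{\bar q}k\,\eta_b+\frac{\bar q+\sqrt{\log m}}{\sqrt{km}}\Big).
\]
\end{lemma}
\begin{proof}
Write $\mb F=\mb F_b(\omega)$, $\mb u_i=\mb F^H\mb z_i$, $\mb A=\mb F^H\hat{\mb R}\mb F$ and $\mb A_0=\frac1N\sum_iw_i\mb u_i\mb u_i^H$.

\emph{Step 1: removal of the signal.} The quadratic forms of $\mb A$ and $\mb A_0$ agree on the kernel of $\mb L^H\mb F$, which has codimension at most $\bar q$. By Cauchy interlacing, $\lambda_{j+\bar q}(\mb A_0)\le\lambda_j(\mb A)\le\lambda_{j-\bar q}(\mb A_0)$ for $\bar q<j\le k-\bar q$. So $g_b$ lies between the mean of the $k-2\bar q$ smallest and the mean of the $k-2\bar q$ largest eigenvalues of $\mb A_0$. Therefore
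\begin{equation}\label{eq:trim}
\Big|g_b-\frac1k\Tr\mb A_0\Big|\le\frac{2\bar q}k\big(\lambda_1(\mb A_0)-\lambda_k(\mb A_0)\big)\le\frac{4\bar q}k\|\mb A_0-\kappa f_b\mb I\| .
\end{equation}

\emph{Step 2: spread of $\mb A_0$ at a fixed $\omega$.} The diagonal entries of $\mb F^H\mb C\mb F$ equal $f_b$. The moduli of the other entries of a row sum to at most $\eta_b$, because at most $\min(b,|j|)$ sensors leave a given subarray under a shift by $j$. Thus $\|\mb F^H\mb C\mb F-f_b\mb I\|\le\eta_b$. By \eqref{eq:HW}, it is likely that
\[
\Big\|\frac1N\sum_i\mb u_i\mb u_i^H-\mb F^H\mb C\mb F\Big\|\le K\sqrt{k/m}.
\]
The terms $e_i'$ then contribute at most $K\sqrt{\log m/m}\le K\sqrt{k/m}$ to $\mb A_0$. The vector $(|e_i|/K)_i$ is a convex combination of indicators of sets of size at most $\bar q$. By \eqref{eq:HW} and a union bound over the sets of size $\bar q$, it is likely that, for all such vectors,
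\[
\Big\|\frac1N\sum_ie_i\mb u_i\mb u_i^H\Big\|\le\frac KN\max_{|I|=\bar q}\Big\|\sum_{i\in I}\mb u_i\mb u_i^H\Big\|\le\frac KN\Big(k+\bar q\log\frac{eN}{\bar q}\Big)\le K\sqrt{k/m}.
\]
The last step uses $\log(ex)\le2\sqrt x$. Altogether,
\begin{equation}\label{eq:spread}
\|\mb A_0-\kappa f_b\mb I\|\le K\big(\eta_b+\sqrt{k/m}\big).
\end{equation}

\emph{Step 3: trace of $\mb A_0$ at a fixed $\omega$.} The variables $\zeta_i=(\|\mb u_i\|^2-kf_b)/\sqrt k$ are i.i.d.\ and centered, with subexponential norm at most $K$ by the Hanson--Wright inequality. It is likely that $|\sum_i\zeta_i|\le K\sqrt{N\log m}$, by Bernstein's inequality. It is also likely that $\sum_i\zeta_i^2\le KN$, by Rosenthal's inequality of a large fixed order. Lemma~\ref{lem:w} gives $\sum_i(w_i-\kappa)^2\le K(\log m+\bar q)$. By the Cauchy--Schwarz inequality, whatever the dependence between the weights and the noise,
\begin{equation}\label{eq:trace}
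\Big|\frac1k\Tr\mb A_0-\bar wf_b\Big|=\frac{|\sum_iw_i\zeta_i|}{N\sqrt k}\le K\sqrt{\frac{\bar q+\log m}{km}} .
\end{equation}

\emph{Step 4: uniformity.} Impose \eqref{eq:spread} and \eqref{eq:trace} on a regular grid of $m^3$ frequencies. Their left sides are $Km$-Lipschitz in $\omega$, since $\|\partial_\omega\mb F\|\le m$, $w_i\le10$ and $\|\mb Z\|^2\le Km$. They therefore hold for all $\omega$ with a larger $K$. Together with \eqref{eq:trim}, they prove the lemma.
\end{proof}

\subsection{End of the proof}

Let $f(\omega)=\sum_jc_je^{-\ii j\omega}$, so that $\mb C=\mathcal L(f)$. In $2f_{2b}-f_b$, the coefficient $c_j$ is multiplied by $1$ if $|j|\le b$ and by a number in $[0,1]$ otherwise. Hence $\|2f_{2b}-f_b-f\|_\infty\le r_b$. Lemma~\ref{lem:band} applies to $b$ and to $2b$, and $\eta_{2b}\le\eta_b$. Thus $\|\tilde f-\bar wf\|_\infty\le K\mathcal E$. As $c_0=1$, the mean of $\tilde f$ is within $K\mathcal E$ of $\bar w\ge1/2$. Dividing by this mean and applying $\mathcal L$ proves the theorem.\hfill$\square$

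\section{Proof of Theorem~\ref{th:low}}\label{app:low}

\subsection{Upper bound}

Take $n=\lfloor m/K\rfloor$, so that $\bar q\le Kq$. Under \eqref{eq:class}, $\eta_b\le Kb^{-\min(\beta,1/2)}$. Since $\bar qb\le m$, it follows that $\mathcal E\le K(b^{-\beta}+\sqrt b\,q/m)$. If $q/m$ is below a small constant, the choice
\[
b=\big\lfloor K^{-1}(m/q)^{\min\{1,\,2/(2\beta+1)\}}\big\rfloor
\]
is allowed in Theorem~\ref{th:up} and gives the upper bound in \eqref{eq:rate}. Otherwise the estimator $\mb I$ suffices.

\subsection{A smooth Toeplitz matrix of low rank}

From now on $\mb X$ is standard Gaussian. Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. For an integer $1\le k\le m/2$, let
\[
\mb B=\frac12\sum_{l\in\mathbb Z}\phi(l/k)\,\mb d_m(\pi l/m)\,\mb d_m(\pi l/m)^H .
\]
This matrix is Toeplitz, with coefficients $B_j=\frac1{2m}\sum_l\phi(l/k)e^{\ii\pi jl/m}$. The same sum over a full period of $2m$ frequencies, with weights $1$, equals $\mb I$. Hence $0\preceq\mb B\preceq\mb I$. Also $\rank\mb B\le k$ and $\Tr\mb B\ge k/8$, so $\|\mb B\|\ge1/8$.

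Poisson summation and the rapid decay of the Fourier transform of $\phi$ give $|B_j|\le K\frac km(1+k|j|/m)^{-\beta-1}$ for $|j|<m$. Thus $\sum_{b<|j|<m}|B_j|\le K(1+kb/m)^{-\beta}$ for all $b\ge0$. Consequently, if
\begin{equation}\label{eq:delta}
0<\delta\le K^{-1}(k/m)^\beta,
\end{equation}
then $\mb C_1=(\mb I+\delta\mb B)/(1+\delta B_0)$ satisfies Assumption 2 and \eqref{eq:class}. Since $\mb B$ is singular, $\|\mb B-B_0\mb I\|\ge\|\mb B\|/2$, so $\|\mb C_1-\mb I\|\ge\delta/32$.

Consider the hypotheses
\[
H_0:\ \mb C=\mb I,\ \mb T=\mb I,\qquad\qquad H_1:\ \mb C=\mb C_1,\ \mb T=(1+\delta B_0)\mb I .
\]
The noise covariances are $\mb I$ and $\mb I+\delta\mb B$. Suppose that admissible signals, or mixtures of them, make the two laws of $\mb Y$ differ by $o(1)$ in total variation. An estimator with error at most $\delta/65$ with probability $2/3$ would distinguish these laws. The minimax risk is therefore at least $\delta/65$.

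First take $k=q$, Gaussian sources with $\mb M\mb M^H=\delta\mb B$ under $H_0$, and no source under $H_1$. The two laws coincide, which gives $\mathcal R\ge\mathcal R_G\ge K^{-1}(q/m)^\beta$. This settles the case $\beta\le1/2$.

Now let $\beta>1/2$. The next two subsections construct suitable signals whenever $k\le\min(m,N)/K$, \eqref{eq:delta} holds, and
\begin{equation}\label{eq:delta2}
\delta\le\frac{q'}{K\sqrt{kN}},
\end{equation}
with $q'=q$ for $\mathcal R$ and $q'=q/\log^2q$ for $\mathcal R_G$. For $k=\lceil K^{-1}m(q'/m)^{2/(2\beta+1)}\rceil$, both \eqref{eq:delta} and \eqref{eq:delta2} allow a $\delta$ of order $(q'/m)^{2\beta/(2\beta+1)}$. This will finish the proof. Put $D=\lceil2\log_2q\rceil$.

\subsection{Signals that depend on the noise}

\begin{lemma}\label{lem:couple}
Let $k\le N/K$, $0<\epsilon\le1$ and $r=\lceil8\epsilon\sqrt{kN}+K\log N\rceil$. Two standard Gaussian $k\times N$ matrices $\mb X,\mb X'$ can be coupled so that $\rank(e^\epsilon\mb X'-\mb X)\le r$ is likely.
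\end{lemma}
\begin{proof}
Assume $r<k$, the other case being trivial. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $\mb W=\mb X\mb X^H$. By \eqref{eq:HW}, it is likely that they lie in $[N/2,2N]$.

The first step is a counting argument from \cite{ESY}. Let $\nu_a$ be the ordered eigenvalues of $\mb W$ with row and column $j$ deleted. Then
\[
\frac1{[(\mb W-z\mb I)^{-1}]_{jj}}=W_{jj}-z-\sum_a\frac{\nu_a\xi_a}{\nu_a-z},
\]
where the $\xi_a$ are independent standard exponential variables. It is likely that, for all $j$, every run of $l\ge K\log N$ consecutive $\xi_a$ has sum at least $l/2$. Suppose that $[x-y,x+y]$ contains $r+1$ of the $\mu_i$. By interlacing it contains $r$ of the $\nu_a$, for each $j$. At $z=x+\ii y$, the imaginary part of the right side above then has modulus at least $Nr/(8y)$. Thus
\[
r+1\le2y\operatorname{Im}\Tr(\mb W-z\mb I)^{-1}\le\frac{16y^2k}{Nr},
\]
which is false for $y=2\epsilon N$. Hence $\mu_i-\mu_{i+r}>4\epsilon N\ge2\epsilon\mu_i$, and so
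\begin{equation}\label{eq:inter}
e^{2\epsilon}\mu_i\ge\mu_i\ge e^{2\epsilon}\mu_{i+r},\qquad i\le k-r .
\end{equation}

By the converse of Cauchy's interlacing theorem \cite{FP}, \eqref{eq:inter} implies that some Hermitian matrix with eigenvalues $e^{2\epsilon}\mu_1,\dots,e^{2\epsilon}\mu_k$ has leading principal block $\diag(\mu_1,\dots,\mu_{k-r})$. Choose it measurably. Its lower triangular Cholesky factor $\mb\Delta'$ has the same first $k-r$ rows as $\mb\Delta=\diag(\sqrt{\mu_i})$. If \eqref{eq:inter} fails, put $\mb\Delta'=e^\epsilon\mb\Delta$. Take Haar unitary matrices $\mb U,\mb V$, independent of each other and of the $\mu_i$. The matrices $\mb U[\mb\Delta,\mb 0]\mb V$ and $e^{-\epsilon}\mb U[\mb\Delta',\mb 0]\mb V$ are bi-unitarily invariant with singular values $\sqrt{\mu_i}$. Both are therefore standard Gaussian, and they form the required coupling.
\end{proof}

Expanding the eigenvalues of $\frac1{2\delta}\log(\mb I+\delta\mb B)$ in base two gives
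\[
\tfrac12\log(\mb I+\delta\mb B)=\sum_{j=1}^D\delta2^{-j}\mb P_j+\mb E .
\]
All these matrices commute and have rank at most $k$, the $\mb P_j$ are orthogonal projectors, and $\|\mb E\|\le\delta/q^2$. Let $\mb A_j=\exp(\sum_{l\le j}\delta2^{-l}\mb P_l)$ and $\mb A_0=\mb I$.

Apply Lemma~\ref{lem:couple} with $\epsilon=\delta2^{-j}$ on the range of $\mb P_j$, and keep the orthogonal component unchanged. This couples the laws of $\mb A_{j-1}\mb X$ and $\mb A_j\mb X$. Gluing the $D$ couplings gives standard Gaussian $m\times N$ matrices $\mb X,\mb X'$ such that, with probability $1-o(1)$,
\[
\rank(\mb A_D\mb X'-\mb X)\le8\delta\sqrt{kN}+K\log m\log q\le q .
\]
The last inequality uses \eqref{eq:delta2} and $q\ge\log^2m$.

Under $H_0$, let the signal be $\mb A_D\mb X'-\mb X$ when its rank is at most $q$, and zero otherwise. Under $H_1$, take no signal. The Kullback--Leibler divergence between the laws of $\mb A_D\mb X'$ and $(\mb I+\delta\mb B)^{1/2}\mb X$ is at most $KNk\|\mb E\|^2\le K/q^2$. By Pinsker's inequality, the two laws of $\mb Y$ differ by $o(1)$, as required.

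\subsection{Independent Gaussian sources}

Write $\mb B=\sum_l\mu_l\mb u_l\mb u_l^H$ in an orthonormal eigenbasis, and let $\mb v=\sum_l\sqrt{\mu_l}\,\epsilon_l\mb u_l$ with independent uniform phases $\epsilon_l$. Then $\E\mb v\mb v^H=\mb B$ and $\|\mb v\|^2=\Tr\mb B\le k$. Let $\gamma$ be the law of $\mb X$, let $\mb s\in\mathbb C^N$ be standard Gaussian, and put $a_0=1/(4\sqrt{kN})$. For $0\le a\le a_0$, the density of $\mb X+\sqrt a\,\mb v\mb s^T$ with respect to $\gamma$ is
\[
\Lambda_a(\mb Y)=\E_{\mb v}\Big[(1+a\|\mb v\|^2)^{-N}\exp\frac{a\|\mb Y^H\mb v\|^2}{1+a\|\mb v\|^2}\Big]=\sum_{r\ge0}a^rh_r(\mb Y).
\]
The bracket is the generating function of the Laguerre polynomials, so the series converges in $L^2(\gamma)$, because $a\|\mb v\|^2\le1/4$. One has $h_0=1$ and $h_1=\Tr\mb B(\mb Y\mb Y^H-N\mb I)$. Note that $h_1$ is also the derivative at $u=0$, in $L^1(\gamma)$, of the density of $(\mb I+u\mb B)^{1/2}\mb X$.

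With $\mb v'$ an independent copy of $\mb v$, Gaussian integration gives $\int\Lambda_a\Lambda_{a'}d\gamma=\E(1-aa'|\mb v^H\mb v'|^2)^{-N}$. Comparing coefficients,
\[
\|h_r\|_{L^2(\gamma)}^2=\binom{N+r-1}r\E|\mb v^H\mb v'|^{2r}\le(4kN)^r .
\]
For $r\le N$, the bound follows from $\E|\sum_l\mu_l\epsilon_l|^{2r}\le r!\,k^r$. For $r>N$, the binomial coefficient is at most $4^r$ and $|\mb v^H\mb v'|^2\le k^2\le kN$. Hence $a_0^r\|h_r\|_{L^1(\gamma)}\le2^{-r}$.

Markov's inequality for polynomials of degree at most $D$ reads $|P'(0)|\le2D^2\max_{[0,1]}|P|$. So, on $[0,1]$, the function $x$ is at uniform distance at least $1/(2D^2)$ from the span of $1,x^2,\dots,x^D$. By the Hahn--Banach and Riesz theorems and a rescaling, there are probability measures $\pi_0,\pi_1$ on $[0,a_0]$ with equal moments of orders $2,\dots,D$ and $\int a\,d(\pi_0-\pi_1)\ge a_0/D^2$. By \eqref{eq:delta2}, $a_0/D^2\ge2\delta/q$. Replacing $\pi_0$ by a convex combination with $\pi_1$, one may assume that $\int a\,d(\pi_0-\pi_1)=2\delta/q$.

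Under $H_j$, let the signal be the sum of a Poisson$(q/2)$ number of independent sources $\sqrt a\,\mb v\mb s^T$ with $a\sim\pi_j$. For any integer $l$, the law of $\mb Y$ is $U_j^{*l}*\gamma$, where $*$ denotes convolution. Here $U_0$ is the law of the signal of $H_0$ with Poisson parameter $q/(2l)$, and $U_1$ is the corresponding law for $H_1$, convolved with the law of $(\delta\mb B/l)^{1/2}\mb X$. As $l\to\infty$ with all other quantities fixed, $U_j*\gamma$ has density
\[
1+\frac q{2l}\int(\Lambda_a-1)\,d\pi_j(a)+j\,\frac\delta l\,h_1+o(1/l)\qquad\text{in }L^1(\gamma).
\]
Convolutions commute and contract the total variation norm. A telescoping sum therefore bounds the distance between the two laws of $\mb Y$ by
\[
\lim_{l\to\infty}l\,\|(U_0-U_1)*\gamma\|_{TV}=\frac q2\Big\|\sum_{r>D}h_r\int a^rd(\pi_0-\pi_1)\Big\|_{L^1(\gamma)}\le\frac q2\,2^{-D}=o(1).
\]
Conditioning on having at most $q$ sources changes each law by $o(1)$. The conditioned laws are mixtures of laws of the Gaussian submodel, which proves \eqref{eq:rateG}.\hfill$\square$

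\section{Proofs of Theorem~\ref{th:eq}, Lemma~\ref{lem:count} and Theorem~\ref{th:order}}\label{app:order}

In this appendix, constants may also depend on $v$, $s$ and the law of $\tau$. Estimates on the data hold almost surely for large $m$, uniformly in $i$.

\subsection{Proof of Theorem~\ref{th:eq}}

Let $E_i$ be spanned by the columns of $\mb M$ and by $\mb z_{i+1},\dots,\mb z_{i+n}$. This space contains $\mb y_{i+1},\dots,\mb y_{i+n}$, is independent of $\mb z_i$, and has dimension $o(m)$. By the Hanson--Wright inequality,
\[
\check\tau_i\ge\tau_i\dist^2(\mb z_i,E_i)/m=\tau_i(1-o(1)).
\]
Next, let $I$ be the set of $j\in\{i+1,\dots,i+n\}$ for which $\tau_j$ is at most a fixed median of $\tau$. Hoeffding's inequality gives $|I|\ge n/4$. Since $\log m\le q=o(n)$, \eqref{eq:HW} gives $\mb S_I\mb S_I^H\succeq(n/8)\mb I$, and the $i$-th column of $\mb S$ satisfies $\|\mb s_i\|^2\le Kq$. So $\mb s_i=\mb S_I\mb a$ for some $\mb a$ with $\|\mb a\|^2\le Kq/n$. The signal cancels in $\mb y_i-\mb Y_I\mb a$, whence
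\[
\sqrt{\check\tau_i}\le m^{-1/2}\big\|\sqrt{\tau_i}\,\mb z_i-\mb Z_I\mb T_I^{1/2}\mb a\big\|\le\sqrt{\tau_i}\,(1+o(1))+K\sqrt{q/n}.
\]
These two bounds prove the first claim, and hence $v(\check\tau_i)/v(\tau_i)\to1$ uniformly. Thus $\check{\mb\Sigma}=\mb O\mb\Sigma'\mb O^H$, where $(1-o(1))\hat{\mb S}\preceq\mb\Sigma'\preceq(1+o(1))\hat{\mb S}$ and $\mb O=\check{\mb C}^{-1/2}\mb C^{1/2}$. By Corollary~\ref{cor}, $\|\mb O-\mb I\|\to0$. The norm estimate follows, and the min--max principle gives the eigenvalue estimate.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:count}}

One has $dt/ds=c-\E[a^2/(s-a)^2]>0$, and $\ell_v$ is continuous in $s$. By using two nearby values of $s$, it suffices to treat $t_N=t$.

Let $\mb V=\diag(v(\tau_i))$, $\mb D=\mb T\mb V=\diag(a_i)$ and $\mb\Lambda=\diag(\ell_j)$. After deterministic unitary changes of basis, $\hat{\mb S}=\mb\Xi\mb\Xi^H/N$, where the first $p$ rows and the last $m-p$ rows of $\mb\Xi$ are
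\[
\mb\Xi_1=\mb\Lambda^{1/2}\mb S_0\mb\Gamma^{1/2}\mb V^{1/2}+\mb X_1\mb D^{1/2},\qquad\mb\Xi_2=\mb X_2\mb D^{1/2}.
\]
Let $\mb W=\mb\Xi_2\mb\Xi_2^H/N$. Under the stated conditions on $s$, the description of the limiting spectrum in \cite{SC} and the absence of eigenvalues outside its support \cite{BS} give
\begin{equation}\label{eq:BS}
\limsup\|\mb W\|<t,\qquad\frac1N\Tr(t\mb I-\mb W)^{-1}\to\frac1s .
\end{equation}
By Gaussian concentration given the textures, these limits do not depend on how the matrices for different $m$ are coupled. In particular $\mb Q=(\mb I-\mb\Xi_2^H\mb\Xi_2/(Nt))^{-1}$ has bounded norm. By the Schur complement formula, the number of eigenvalues of $\hat{\mb S}$ above $t$ equals the number of positive eigenvalues of $\mb\Xi_1\mb Q\mb\Xi_1^H/N-t\mb I$.

Let $\mb x_i$ be the columns of $\mb X_2$ and $\mb W_i=\mb W-a_i\mb x_i\mb x_i^H/N\preceq\mb W$. The Sherman--Morrison formula, the Hanson--Wright inequality and \eqref{eq:BS} give
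\[
Q_{ii}=\Big(1-\frac{a_i}N\mb x_i^H(t\mb I-\mb W_i)^{-1}\mb x_i\Big)^{-1}=\frac s{s-a_i}+o(1).
\]
Hence $\Tr(\mb Q\mb D)/N\to t-cs$. Put $\mb\Gamma'=\mb V^{1/2}\mb\Gamma\mb V^{1/2}$. Multiplying the columns of $\mb X_2$ by independent uniform phases preserves its law. It turns $\Tr(\mb Q\mb\Gamma')$ into a quadratic form in these phases, whose matrix $(Q_{ij}\Gamma'_{ji})$ has norm at most $\|\mb Q\|\|\mb\Gamma'\|$. By the Hanson--Wright inequality, its off-diagonal part is $o(N)$. So $\Tr(\mb Q\mb\Gamma')/N\to s\,\E[v(\tau)/(s-a)]=cs/\ell_v$.

Now condition on $\mb X_2$ and $\mb T$, and apply \eqref{eq:HW} to the $p\times2N$ matrix $[\mb S_0,\mb X_1]$. For the cross term, split the coefficient matrix, which has zero trace, into its Hermitian and skew-Hermitian parts. Since $p=o(N)$, in spectral norm,
\[
(\mb I+\mb\Lambda)^{-1/2}\Big(\frac1N\mb\Xi_1\mb Q\mb\Xi_1^H-t\mb I\Big)(\mb I+\mb\Lambda)^{-1/2}=\frac{cs}{\ell_v}\diag\Big(\frac{\ell_j-\ell_v}{1+\ell_j}\Big)+o(1).
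\]
The diagonal entries with $|\ell_j-\ell_v|\ge\xi$ are bounded away from zero. Weyl's inequality and Sylvester's law of inertia conclude the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:order}}

\emph{Part (i).} Let $\ell^\circ=(c/\E h(\tau)^2)^{1/2}$ and $v(x)=\ell^\circ/((x+\varepsilon)^2+\ell^\circ x)$. Then $a<1$ and $a/(1-a)=\ell^\circ h(\tau)$, so $\E[a^2/(s-a)^2]<c$. The functions $h(x)$, $xv(x)$ and $\log v(x)$ are uniformly continuous in $\log(1+x)$. By Theorem~\ref{th:eq} and the law of large numbers, $\hat\ell\to\ell^\circ$, $\hat v/v\to1$ uniformly, and $\hat t\to t$. Theorem~\ref{th:eq} then places $\hat p$ between the numbers of eigenvalues of $\hat{\mb S}$ above two levels tending to $t$, so Lemma~\ref{lem:count} applies.

It remains to bound $\ell_v$. Since $h\le1/(4\varepsilon)$,
\[
\frac{v(\tau)}{1-a}=\frac{\ell^\circ}{(\tau+\varepsilon)^2}>\ell^\circ h(\tau)^2,\qquad
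\frac{s-a}{1-a}=1+\varepsilon^2\big(1+\ell^\circ h(\tau)\big)\le1+\varepsilon^2+\frac{\varepsilon\ell^\circ}4 .
\]
Therefore $\ell_v<\bar\ell_\varepsilon:=\ell^\circ(1+\varepsilon^2+\varepsilon\ell^\circ/4)$. By monotone convergence, $\ell^\circ\downarrow\ell_*$ as $\varepsilon\downarrow0$, so $\bar\ell_\varepsilon\to\ell_*$.

\emph{Part (ii).} The argument is a truncated second moment computation, as in \cite{PWBM}. Given $\mb T$, the component of $\mb C^{-1/2}\mb Y\mb T^{-1/2}$ in the range of $\mb C^{-1/2}\mb M$ has the same law in both models, and is independent of the orthogonal component. The latter has $m'=m-p$ rows. It is a standard Gaussian matrix $\mb X_2$ under $\mb M$, and $\mb X_2+\sqrt\ell\,\mb u\mb s^T\mb T^{-1/2}$ under $\mb M'$, with $\mb s$ standard Gaussian.

Choose $\rho\in(\ell^2/\ell_*^2,1)$ and let $\Omega=\{\ell^2\sum_i|s_i|^2/\tau_i^2\le\rho m'\}$. By the law of large numbers, $\mathbb P(\Omega)\to1$. Let $\Lambda$ be the likelihood ratio with the integration over $\mb s$ restricted to $\Omega$. Take independent copies $\mb u',\mb s'$, let $\Omega'$ be the corresponding event, and put $\zeta=\ell\sum_i\bar s_is_i'/\tau_i$. Since $\E|\mb u^H\mb u'|^{2r}\le r!/m'^{\,r}$,
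\[
\E_{\mb M}\Lambda^2=\E\big[1_\Omega1_{\Omega'}e^{2\operatorname{Re}(\zeta\,\mb u^H\mb u')}\big]\le\E\big[1_\Omega\, e^{|\zeta|^2/m'}\big]\le\frac1{1-\rho}.
\]
The last step holds because, given $\mb s$ and $\mb T$ in $\Omega$, $\zeta$ is complex Gaussian with variance at most $\rho m'$. For the event $A$ that the rule does not return $p$, the Cauchy--Schwarz inequality gives
\[
\mathbb P_{\mb M'}(A)\le\mathbb P(\Omega^c)+\sqrt{\mathbb P_{\mb M}(A)/(1-\rho)}\longrightarrow0 .
\]
This completes the proof.\hfill$\square$

\end{document}
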